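\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Property}{Property}
\theoremstyle{definition}
\newtheorem{Comment}{Comment}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\Ball}{\mathcal B}
\newcommand{\OO}{\mathcal O}
\newcommand{\OPT}{\mathrm{OPT}}

\title{On Polynomial-Size Approximate Kernels for\\
Geometric $k$-Median and $k$-Means with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Geometric $k$-Median and $k$-Means problems with outliers, $k$ centers
have to be placed in $\mathbb R^d$ so as to serve exactly $m$ of $n$ given points
at minimum cost. In the worst case, coresets for these problems grow linearly
with the number $n-m$ of outliers. We prove that, for every fixed
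$\varepsilon>0$, both problems nevertheless have a randomized
$(1+\varepsilon)$-approximate kernel, with point multiplicities written in
binary, whose size is polynomial in $k$ and independent of $n$, $m$, and $d$.
The main step is deterministic. Given a bound $B$, we find in polynomial time
$(k\log n)^{\OO_\varepsilon(1)}$ candidate centers such that any $k$ disjoint
clusters of total cost at most $B$ can be replaced, at extra cost
$\varepsilon B$, by disjoint clusters of exactly the same sizes around these
candidates. This step also works for a given finite set of allowed centers in
$\ell_p$ with $1\le p\le2$, in doubling metrics, and in minor-free graphs.
In addition, we show that the means of $\lceil1/\varepsilon\rceil$ input points
form a universal $(1+\varepsilon)$-approximate discretization of Euclidean space,
whose exponent has the optimal order. Finally, if distances are multiplied by
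arbitrary unit costs, then every constant-factor approximation is W[1]-hard with
respect to $k$, even on the line.
\end{abstract}

\section{Introduction}
We show that a geometric clustering instance can be compressed, with an
arbitrarily small fixed relative loss, to a size polynomial in the number of
centers, however many outliers it has.

Fix $\alpha\in\{1,2\}$ and write $\rho(x,y)=\|x-y\|$ for the Euclidean distance.
We study the following problem.\medskip

\noindent\textbf{Geometric $k$-Clustering with outliers.}
The input is a multiset $X$ of $n$ points in $\mathbb R^d$ and positive integers
$k,m\le n$. Choose centers $c_1,\dots,c_k\in\mathbb R^d$ and disjoint clusters
$S_1,\dots,S_k\subseteq X$ with $m$ elements in total so as to minimize
$$\sum_{i=1}^k\cost(S_i,c_i),\qquad\mbox{where }\
\cost(S,c)=\sum_{x\in S}\rho(x,c)^\alpha .$$

The case $\alpha=1$ is \emph{$k$-Median with outliers}, and the case $\alpha=2$
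is \emph{$k$-Means with outliers}. The $z=n-m$ unserved points are the outliers.
For $k=\alpha=1$, we get the Geometric Median problem with outliers, which
Shenmaier \cite{Shen} proved to be strongly NP-hard and to have no FPTAS unless
P$=$NP.

If $z=0$, the input can be replaced by a \emph{coreset}: a weighted set of
$(k/\varepsilon)^{\OO(1)}$ points which preserves the cost of every choice of
centers within a factor of $1\pm\varepsilon$ (see, e.g., \cite{CSS}). Outliers
obstruct such a compression in three ways:
\begin{itemize}
\item The served points may form a vanishing fraction of $X$, so a small sample
can miss all of them.
\item Cardinalities matter exactly. A solution which is one point short may have
to fetch that point from arbitrarily far away.
\item Coresets need $\Omega(z)$ points in the worst case \cite{HJLW,HLW}.
\end{itemize}

To solve the problem, however, one need not preserve the cost of every choice of
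centers. A \emph{$(1+\varepsilon)$-approximate kernel} \cite{LPRS} is a pair of
polynomial-time algorithms. The first produces a reduced instance whose bit
length, called the size of the kernel, is bounded by a function of $k$. For
every $\beta\ge1$, the second converts any $\beta$-approximate solution of the
reduced instance into a $(1+\varepsilon)\beta$-approximate solution of the
original one. Our question is whether the size can be polynomial in $k$ when $z$
and $d$ are unrestricted.

We start from the discretization which gives the approximation scheme described
in \cite{Shen}. A set $F$ is a \emph{$(1+\varepsilon)$-collection} for $X$ if,
for each $c\in\mathbb R^d$, some $y\in F$ satisfies
$\rho(x,y)\le(1+\varepsilon)\rho(x,c)$ for all $x\in X$. For fixed $\varepsilon$,
Shenmaier \cite{Shen2019,Shen2020} constructed such collections of cardinality
$\OO(n^{\lceil\log(2/\varepsilon)/\varepsilon\rceil})$. They apply even to the
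following extension, formulated in \cite{Shen}.\medskip

\noindent\textbf{General Problem.}
Centers and clusters are chosen as above, but the $i$-th center serves the
$j$-th point at the price $f_{ij}\,\rho(x_j,c_i)^{\alpha_{ij}}$. The unit costs
$f_{ij}\ge0$ and the powers $\alpha_{ij}\in[0,\bar\alpha]$ are part of the input,
and $\bar\alpha$ is a constant.\medskip

A collection does not provide a kernel, since it is larger than the input.
Enumerating its $k$-tuples takes time
$n^{\OO(k\log(2/\varepsilon)/\varepsilon)}d$.\medskip

\noindent\textbf{Related problems.}
Facility location with outliers was introduced by Charikar et al.\ \cite{CKMN}.
Krishnaswamy, Li, and Sandeep \cite{KLS} gave polynomial-time constant-factor
algorithms for metric $k$-Median and $k$-Means with outliers. The schemes of
\cite{FKRS,CFS} for doubling metrics use extra centers or extra outliers.
Agrawal et al.\ \cite{AISX} and Jaiswal and Kumar \cite{JK} reduce the problem to
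$((k+z)/\varepsilon)^{\OO(z)}n^{\OO(1)}$ instances without outliers; cardinality
constraints are treated in \cite{JK,DGI}. Fang, Huang, and Yang \cite{FHY} remove
the dependence of the coreset size on $z$ under additional assumptions, for
example, when $k=1$ and $n\ge4z$. Approximate kernels for equal-size clustering,
with the cost as the parameter, are studied in \cite{BFGPS}.\medskip

\noindent\textbf{Our contributions.}
We prove that, for every fixed $\varepsilon$, Geometric $k$-Median and $k$-Means
with outliers have a randomized $(1+\varepsilon)$-approximate kernel of size
$(k/\varepsilon)^{\OO(\varepsilon^{-7})}$, in which the multiplicities of points
are written in binary (Theorem~\ref{th:kernel}). No extra centers or outliers are
used. We do not know whether the exponent can be made independent of
$\varepsilon$.

The proof rests on a discretization which is allowed to change the clusters.
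Given a cost bound $B$, we deterministically construct
$(k\log n/\varepsilon)^{\OO(\varepsilon^{-7})}$ points such that every solution
of cost at most $B$ can be rebuilt around them with exactly the same cluster
sizes and with extra cost at most $\varepsilon B$ (Theorem~\ref{th:centers}).
One set thus serves for all values of $m$ and all constraints on the cluster
sizes whose optimum is at most $B$. A by-product is an approximation scheme in
which the exponent of $n$ does not depend on $k$ (Corollary~\ref{cor:scheme}).
For a given finite set of allowed centers, the construction extends to $\ell_p$
with $1\le p\le2$, to doubling metrics, and to minor-free graphs
(Theorem~\ref{th:metrics}).

Two further results concern the framework of \cite{Shen}. The means of
$\lceil1/\varepsilon\rceil$ input points form a $(1+\varepsilon)$-collection, so
the worst-case cardinality of a smallest collection is
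$n^{\Theta(1/\varepsilon)}$ for fixed small $\varepsilon$
(Theorem~\ref{th:means}). For General Problem, the dependence of the exponent on
$k$ cannot be removed unless FPT$=$W[1], even if $d=1$ (Theorem~\ref{th:hard}).

Several ingredients are borrowed. Keeping many alternatives, so that one of them
avoids an unknown obstacle, is the idea of representative families
\cite{Cygan}. Classifying candidates by their traces on a greedily covered set
comes from the work of Badanidiyuru, Kleinberg, and Lee \cite{BKL} on maximum
coverage. We count the traces by Dudley's sampling argument \cite{Dudley} and a
perceptron argument (cf.\ \cite{Zhang}). The sampling in rings in Section~3 is
due to Chen \cite{Chen} and was applied to capacities in \cite{CL}. The main new
step is Lemma~\ref{lem:step}, which replaces a cluster without losing any of its
cardinality and leads to a recursion whose depth does not depend on $k$.

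\section{Candidate centers for the Euclidean problem}
In this section, we reduce the set of possible centers, first to a polynomial in
$n$ and then to a polynomial in $k\log n$.

We assume that $n\ge4$ and $\varepsilon\in(0,1/2]$; $\log$ denotes the binary
logarithm. Coinciding points of $X$ are regarded as different elements. The
closed ball with center $c$ and radius $r$ is denoted by $\Ball(c,r)$, and
$\Ball(P,r)$ is the union of these balls over $c\in P$. A \emph{$k$-clustering}
is a sequence of $k$ disjoint, possibly empty, clusters together with their
centers. Its \emph{size vector} is $(|S_1|,\dots,|S_k|)$. We use the abbreviation
$$\Lambda=(k\log n/\varepsilon)^{\OO(\varepsilon^{-7})}.$$

\subsection{Means of input points}
Let $F_s$ be the set of all points $(x_1+\dots+x_s)/s$, where
$x_1,\dots,x_s\in X$ need not be distinct. Then $|F_s|\le n^s$.

\begin{theorem}\label{th:means}
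$(a)$ For every integer $s\ge1$, the set $F_s$ is a $(1+1/s)$-collection
for~$X$.\\
$(b)$ For fixed $\varepsilon\le1/24$ and $t=\lfloor1/(12\varepsilon)\rfloor$,
every $(1+\varepsilon)$-collection for the standard basis of $\mathbb R^n$ has
$\Omega(n^{t/2})$ elements.
\end{theorem}

\begin{proof}
(a) Place the origin at the point $c$ to be approximated. Choose
$x_1,\dots,x_s\in X$ minimizing $\|\sum_ix_i\|^2+\sum_i\|x_i\|^2$, and let $y$ be
their mean. Replacing $x_i$ by any $x\in X$ changes this expression by
$$2\langle sy,x-x_i\rangle+\|x-x_i\|^2+\|x\|^2-\|x_i\|^2
=2\langle x+sy,\,x-x_i\rangle ,$$
which must be nonnegative. Averaging over $i$ gives
$\langle x+sy,x-y\rangle\ge0$. Since $x+sy=(s+1)x-s(x-y)$, we obtain
$$s\|x-y\|^2\le(s+1)\langle x,x-y\rangle\le(s+1)\|x\|\,\|x-y\|,$$
as required.

(b) Let $c_T$ be the mean of a $t$-element subset $T$ of the basis. For any $y$,
we have $\sum_{x\in T}\|x-y\|^2=t-1+t\|y-c_T\|^2$. So a point $y$ approximating
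$c_T$ satisfies $\|y-c_T\|^2<3\varepsilon$. If it also approximates $c_{T'}$,
then $2|T'\setminus T|/t^2=\|c_T-c_{T'}\|^2<12\varepsilon\le1/t$, that is,
$|T'\setminus T|<t/2$. Hence, one point approximates at most $2^tn^{t/2}$ of the
$\binom nt$ means.
\end{proof}

\begin{Comment}
A lower bound of type (b) is due to Shenmaier \cite{Shen2020}; the proof is
included for completeness. The number $\lceil1/\varepsilon\rceil$ of points
needed in (a) is the same as in the optimal core-sets of B\u{a}doiu and Clarkson
\cite{BC} for the smallest enclosing ball. By (a), for fixed $\varepsilon$, a
$(1+\varepsilon)^{\bar\alpha}$-approximate solution of General Problem can be
found in time $\OO(n^{k\lceil1/\varepsilon\rceil+1}kd)$: try all $k$-tuples of
means and, for each of them, serve the $m$ cheapest points.
\end{Comment}

\subsection{Replacing a cluster}
Fix a finite set $F$ of centers, an accuracy $\delta\in(0,1/2]$, a unit of cost
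$u>0$, and an integer $K\ge\max\{1/\delta,\log n\}$. Put $C=6000$. Call a set
$Y\subseteq X$ \emph{light} if there is a set $Z$ of at most $K$ points such that
\begin{equation}\label{eq:light}
\sum_{y\in Y}\rho(y,Z)^\alpha\le Ku .
\end{equation}
In the application, $Y$ is the union of all clusters of a solution. The
algorithm does not know it.\medskip

\noindent\textbf{Idea of the replacement.}
To replace a cluster $S\subseteq Y$ with center $o$, we maintain a set
$H\subseteq F$ containing $o$ and a part $A\subseteq S$. Every center in $H$
serves $S\setminus A$ almost as well as $o$ does. We greedily generate many
substitutes for $A$. Either one of them can be completed to cardinality $|A|$
without touching the other clusters, or together they reveal enough about $o$ to
shrink $H$ and remove a costly piece from $A$. The cost of this piece, measured
in the units $u$, is bounded below independently of $K$.

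\begin{lemma}\label{lem:step}
Given a nonempty set $H\subseteq F$, one can construct, in time
$K^{\OO(\delta^{-4})}|F|\,n^{\OO(1)}d$, a set $L(H)\subseteq H$ and a family
$\mathcal H(H)$ of nonempty subsets of $H$, both of cardinality
$K^{\OO(\delta^{-4})}$, with the following property. Whenever $Y$ is light,
$A\subseteq Y$, $o\in H$, and $\cost(A,o)\le Ku$, at least one of two statements
holds:
\begin{itemize}
\item[$(a)$] there are $c\in L(H)$ and $A'\subseteq A\cup(X\setminus Y)$ with
$|A'|=|A|$ and $\cost(A',c)\le\cost(A,o)+Cu$;
\item[$(b)$] there are $H'\in\mathcal H(H)$ and $A_0\subseteq A$ such that
$o\in H'$, $\cost(A_0,o)\ge\delta^2u$, and
$\cost(A_0,c)\le(1+C\delta)\,\cost(A_0,o)$ for all $c\in H'$.
\end{itemize}
\end{lemma}

We postpone the proof to Section~2.3 and first derive the consequences.

\begin{lemma}\label{lem:exchange}
One can construct, in time $K^{\OO(\delta^{-7})}|F|\,n^{\OO(1)}d$, a set
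$L_u\subseteq F$ of cardinality $K^{\OO(\delta^{-7})}$ with the following
property. Whenever $Y$ is light, $S\subseteq Y$, $o\in F$, and
$\cost(S,o)\le u/\delta$, there are $c\in L_u$ and
$S'\subseteq S\cup(X\setminus Y)$ such that
$$|S'|=|S|\quad\mbox{and}\quad\cost(S',c)\le\cost(S,o)+2Cu .$$
\end{lemma}

\begin{proof}
Build a tree of depth $\lfloor\delta^{-3}\rfloor$ with root $F$, in which the
children of a node $H$ are the members of $\mathcal H(H)$. Let $L_u$ be the union
of the sets $L(H)$ over all nodes. The bounds on cardinality and time follow from
Lemma~\ref{lem:step}.

Start with $H=F$ and $A=S$, noting that $\cost(S,o)\le Ku$. As long as statement
(b) of Lemma~\ref{lem:step} holds, replace $H$ by $H'$ and $A$ by
$A\setminus A_0$. Each step decreases $\cost(A,o)$ by at least $\delta^2u$, so
there are at most $\lfloor\delta^{-3}\rfloor$ steps. At the last node, statement
(a) provides $c$ and $A'$. The set $A'$ is disjoint from
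$S\setminus A\subseteq Y\setminus A$, so $S'=(S\setminus A)\cup A'$ has $|S|$
elements. The point $c$ belongs to all the visited sets $H$. Therefore,
$$\cost(S',c)\le(1+C\delta)\,\cost(S\setminus A,o)+\cost(A,o)+Cu
\le\cost(S,o)+2Cu .$$
This is the required bound.
\end{proof}

\begin{theorem}\label{th:centers}
Given $X\subset\mathbb R^d$, $k$, $\varepsilon$, and $B>0$, a deterministic
algorithm constructs, in time $\Lambda\,n^{\OO(1/\varepsilon)}d$, a set $L$ of at
most $\Lambda$ points with the following property. For every $k$-clustering of
cost $\gamma\le B$, there is a $k$-clustering with the same size vector, with all
centers in $L$, and of cost at most $\gamma+\varepsilon B$.
\end{theorem}

\begin{proof}
Put $F=F_{\lceil9/\varepsilon\rceil}$, $\delta=\varepsilon/(9C)$, and
$K=\lceil2k\log n/\delta\rceil$. Let $L\subseteq F$ be the union of the sets
$L_u$ over $u=t\delta B/k$, $t=1,\dots,2k$.

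By Theorem~\ref{th:means}, the centers of the given clustering can be moved into
$F$ so that its cost grows by a factor of at most $1+\varepsilon/3$. Let
$\gamma_1,\dots,\gamma_k$ be the resulting costs of the clusters; their sum is at
most $\gamma+\varepsilon B/3\le2B$. Put
$t_i=\max\{1,\lceil k\gamma_i/B\rceil\}\le2k$ and $u_i=t_i\delta B/k$. Then
$$\gamma_i\le u_i/\delta,\qquad Ku_i\ge2B,\qquad
\sum_i2Cu_i\le6C\delta B=2\varepsilon B/3 .$$
For $i=1,\dots,k$, apply Lemma~\ref{lem:exchange} with $u=u_i$ to the $i$-th
cluster, taking for $Y$ the union of all current clusters. By induction, the
total cost never exceeds $\gamma+\varepsilon B\le2B$, so $Y$ is light each time.
Each replacement preserves the size vector and the disjointness of the clusters.
At the end, all centers lie in $L$.
\end{proof}

\subsection*{An approximation scheme}

\begin{corollary}\label{cor:scheme}
A $(1+\varepsilon)$-approximate solution of Geometric $k$-Median or $k$-Means
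with outliers can be found deterministically in time
$(k/\varepsilon)^{\OO(k\varepsilon^{-7})}n^{\OO(1/\varepsilon)}d$. The same holds
if each cluster has its own lower and upper bounds on cardinality, provided that
they are feasible.
\end{corollary}

\begin{proof}
We may assume that not all input points coincide. Apply Theorem~\ref{th:centers}
with accuracy $\varepsilon/3$, and let $F$ be the set from its proof. Try all
bounds $B=2^j\rho(x,c)^\alpha>0$, where $x\in X$, $c\in F$, and
$0\le j\le\lceil\log n\rceil$. For each $B$ and each $k$-tuple of points of $L$,
find the best feasible clusters by a minimum-cost flow computation.

The optimum $\OPT_F$ over centers in $F$ lies between its largest term and $n$
times this term. So, if the true optimum $\OPT$ is positive, one of the bounds
satisfies $\OPT\le B\le2\,\OPT_F\le3\,\OPT$, which gives the required accuracy.
If $\OPT=0$, the smallest bound gives a solution cheaper than any positive
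$\rho(x,c)^\alpha$, hence of cost zero. The time bound follows from the
inequality $(\ln n)^t\le t!\,n$ with $t=\OO(k\varepsilon^{-7})$.
\end{proof}

\begin{Comment}
The time bounds count arithmetic operations with distances. To run the algorithms
on a Turing machine with rational input, round all distances up to multiples of a
rational number of order $(\varepsilon/n)^{c}B^{1/\alpha}$, where $c$ is a large
constant. This preserves the triangle inequality, and its effect on the costs is
absorbed by rescaling $\varepsilon$. In the only application of
Property~\ref{pr:traces} below, it suffices to halve $\eta$.
\end{Comment}

\subsection{Location of the old center}
Here we prove Lemma~\ref{lem:step}. The algorithm tries all $\OO(K^2)$ pairs
$(b,R)$, where
$$b\in\{u,2u,\dots,Ku\},\qquad
R\in\{2^j(u/n)^{1/\alpha}\mid 0\le j\le\lceil\log(nK)\rceil\}.$$
The outputs $L(H)$ and $\mathcal H(H)$ collect the results over all pairs.

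For the analysis, fix $Y$, $A$, and $o$ as in the lemma, and a set $Z$
satisfying~\eqref{eq:light}. The set $L(H)$ will be nonempty, so the case
$A=\emptyset$ is trivial. Otherwise, take the smallest $b\ge\cost(A,o)$; then
$b\le\cost(A,o)+u$. Take the smallest $R$ for which
\begin{equation}\label{eq:R}
|A|\,R^\alpha\ge u\quad\mbox{and}\quad\cost(A\setminus\Ball(o,R),\,o)\le u .
\end{equation}
Both conditions hold when $R^\alpha\ge Ku$, so $R$ exists. Put $N=u/R^\alpha$;
this number need not be an integer. By the minimality of $R$,
\begin{equation}\label{eq:min}
|A|\le4N\quad\mbox{or}\quad\cost(A\setminus\Ball(o,R/2),\,o)>u .
\end{equation}
(If $j=0$, then $N=n$ and the first inequality holds.)

\subsection*{Rough localization}
Call a set $T\subseteq X$ \emph{admissible} for $c\in H$ if $\cost(T,c)\le b$ and
$\cost(T\setminus\Ball(c,R),c)\le u$. The maximum cardinality $\tau(c)$ of such a
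set is attained on the points nearest to $c$, so it is easy to compute.
By~\eqref{eq:R}, we have $\tau(o)\ge|A|$.

Scan $H$ in nonincreasing order of $\tau$, and select each point which is farther
than $16R$ from all the points selected before. Stop when $4K+1$ points are
selected or $H$ is exhausted. The selected points are called \emph{anchors} and
are included in $L(H)$.

\begin{lemma}\label{lem:rough}
If no anchor is within distance $16R$ of $o$, then statement $(a)$ of
Lemma~\ref{lem:step} holds.
\end{lemma}

\begin{proof}
The scan must have stopped before reaching $o$. So there are $4K+1$ anchors, and
each anchor $a$ has an admissible set $T_a$ of cardinality exactly $|A|$. Let
$4r_a$ be the distance from $a$ to the nearest other anchor, and put
$N_a=u/r_a^\alpha$. Since $r_a>4R$, we have $N_a\le N/4\le|A|/4$. The open balls
of radii $2r_a$ around the anchors are pairwise disjoint.

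Call $a$ \emph{bad} if $|Y\cap\Ball(a,r_a)|>N_a$, and \emph{good} otherwise. At
most $K$ of the open balls meet $Z$. If the open ball of a bad anchor $a$ does
not meet $Z$, then the points of $Y\cap\Ball(a,r_a)$ contribute more than
$N_ar_a^\alpha=u$ to the sum~\eqref{eq:light}. Hence, at most $2K$ anchors are
bad, and at least $2K+1$ are good.

By admissibility, at most $N_a$ points of $T_a$ lie outside $\Ball(a,r_a)$. So,
for a good anchor, the set $T'_a=(T_a\cap\Ball(a,r_a))\setminus Y$ satisfies
$$|T'_a|\ge|A|-2N_a\ge|A|/2 .$$

There are two different good anchors $a,a'$ with $r_{a'}\le r_a$ and
$\rho(a,a')\le8r_a$. Indeed, assign to each good anchor a nearest other anchor.
If a good anchor $a'$ is assigned to some $a$, take this pair. Otherwise, the
same bad anchor is assigned to two good ones, and we name these two so that
$r_{a'}\le r_a$.

The sets $T'_a$ and $T'_{a'}$ are disjoint. Complete $T'_a$ to a set
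$A'\subseteq X\setminus Y$ of cardinality $|A|$ by adding at most
$2N_a\le|A|/2$ points of $T'_{a'}$. Each of them is within distance $9r_a$ of
$a$. Thus, $\cost(A',a)\le b+2\cdot9^\alpha u\le\cost(A,o)+Cu$.
\end{proof}

\subsection*{A finer localization}
The next property is the only fact about Euclidean space, apart from the triangle
inequality, which the proof of Lemma~\ref{lem:step} needs.

\begin{Property}\label{pr:traces}
Let $\eta\in(0,1]$, and let a $t$-element set $P$, $t\ge1$, and a set $E$ lie in
a ball of radius $r$. Suppose that, for any different $c,c'\in E$, there is
$p\in P$ with $|\rho(p,c)-\rho(p,c')|>\eta r$. Then
$|E|\le(t+1)^{\Delta(\eta)}$, where $\Delta(\eta)=\OO(\eta^{-2})$.
\end{Property}

\begin{proof}
Assume that $r=1$ and put $\sigma=\eta/5$. For $c\in E$, let $p_0$ be a nearest
point of $P$, let $v=c-p_0$, and let $e_p$ be the unit vector along $p-p_0$ for
each $p\in P$ with $p\ne p_0$. Start with $y=0$. While
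$|\langle v-y,e_p\rangle|>\sigma$ for some $p$, add $\pm\sigma e_p$ to $y$, using
the sign of this dot product. Each step decreases $\|v-y\|^2$ by more than
$\sigma^2$. Since $\|v\|\le2$, there are at most $4/\sigma^2$ steps.

Encode $c$ by the triple $(p_0,\,y,\,\lfloor\|v\|/\sigma\rfloor)$. The number of
codes is at most
$t(2t+1)^{4/\sigma^2}(2/\sigma+1)\le(t+1)^{\OO(\eta^{-2})}$. Suppose that
$c=p_0+v$ and $c'=p_0+v'$ have the same code. For $p\in P$, put $l=\rho(p,c)$ and
$l'=\rho(p,c')$. By the choice of $p_0$, we have $\|v\|\le l$, $\|v'\|\le l'$,
and $\|p-p_0\|\le2\min\{l,l'\}\le l+l'$. Therefore,
$$|l^2-l'^2|\le\big|\|v\|^2-\|v'\|^2\big|+2|\langle p-p_0,v-v'\rangle|
\le\sigma(l+l')+4\sigma(l+l').$$
So $|l-l'|\le\eta$ for every $p\in P$, and hence $c=c'$.
\end{proof}

Put $r=\delta^2R$ and $q=K^5+K+1$. Since $r^\alpha\ge K^{-4}u/N$,
\begin{equation}\label{eq:count}
\mbox{a sum of at most $Ku$ has at most $K^5N$ terms greater than $r^\alpha$}
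\end{equation}
if all its terms are nonnegative.

For each anchor $a$, put $H_a=H\cap\Ball(a,16R)$ and $W_0=\emptyset$, and perform
the following steps for $j=1,\dots,q$.
\begin{enumerate}
\item Choose $c_j\in H_a$ and a set
$T_j\subseteq(X\cap\Ball(c_j,R))\setminus W_{j-1}$ such that
$\cost(T_j,c_j)\le b$ and $|T_j|$ is as large as possible. Include $c_j$ in
$L(H)$.
\item Call $x\in T_j$ \emph{dense} if $|T_j\cap\Ball(x,2r)|>N/K$. Starting from
$P_j=\{c_j\}$, add dense points to $P_j$ as long as the pairwise distances in
$P_j$ can be kept greater than $4r$.
\item Put $W_j=W_{j-1}\cup T_j\cup(X\cap\Ball(P_j,6r))$.
\end{enumerate}
Let $W=W_q$, $P=\bigcup_jP_j$, and $V=W\setminus\Ball(P,6r)$. The balls
$\Ball(p,2r)$, $p\in P_j$, are disjoint. Each of them, except the one around
$c_j$, contains more than $N/K$ points of $T_j\setminus\Ball(c_j,r)$. Every point
of $V$ also belongs to one of the sets $T_j\setminus\Ball(c_j,r)$.
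So~\eqref{eq:count} gives
\begin{equation}\label{eq:PV}
|P|\le q(K^6+1),\qquad|V|\le qK^5N .
\end{equation}

Say that a point $x$ \emph{separates} $c,c'\in H_a$ if
$|\rho(x,c)-\rho(x,c')|>r$. Call $c$ and $c'$ \emph{similar} if they are
separated by no point of $P$ and by at most $\delta^3N$ points of $V$. Greedily
choose a maximal set $E\subseteq H_a$ of pairwise dissimilar centers. For each
element of $E$, include in $\mathcal H(H)$ its \emph{cell}, the set of all
centers in $H_a$ similar to it. This completes the construction.

\begin{lemma}\label{lem:cells}
The cells cover $H_a$, and their number is $K^{\OO(\delta^{-4})}$. If $c$ and
$c'$ lie in one cell, then $|\rho(x,c)-\rho(x,c')|\le14r$ for all but at most
$2\delta^3N$ points $x\in W$.
\end{lemma}

\begin{proof}
The cells cover $H_a$ because $E$ is maximal. For two centers in one cell, the
distances differ by at most $2r$ at all points of $P$ and at all but $2\delta^3N$
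points of $V$. Each point of $W\setminus V$ is within distance $6r$ of $P$, which
proves the last statement.

Suppose that $\mu=|E|\ge2$. If $V\ne\emptyset$, draw $\lceil2qK^8\ln\mu\rceil$
independent uniform points of $V$. Consider a pair in $E$ which is not separated
by $P$. By~\eqref{eq:PV}, each drawn point separates it with probability greater
than $1/(qK^8)$, so all of them fail with probability less than $\mu^{-2}$.
Hence, some subset of $P\cup V$ with at most $K^{\OO(1)}\ln\mu$ points separates
all pairs in $E$.

The sets $P$, $V$, and $E$ lie in $\Ball(a,17R)$. Property~\ref{pr:traces} yields
$\mu\le(K^{\OO(1)}\ln\mu)^\Delta$, where $\Delta=\Delta(\delta^2/17)\ge1$. Since
$\ln\mu\le2\Delta\mu^{1/(2\Delta)}$, we get
$\mu\le(\Delta K)^{\OO(\Delta)}=K^{\OO(\delta^{-4})}$.
\end{proof}

\begin{lemma}\label{lem:free}
There is an index $j$ with $|T_j\cap Y|\le2N$.
\end{lemma}

\begin{proof}
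Suppose that $|T_j\cap\Ball(v,r)|>N/K$ for some $v\in Z$. Any point of this
intersection is dense, so it is within distance $4r$ of $P_j$. Then
$\Ball(v,r)\subseteq\Ball(P_j,6r)$, and no later set $T_{j'}$ meets $\Ball(v,r)$.
Thus, this situation occurs for at most $|Z|\le K$ indices.

By~\eqref{eq:light} and~\eqref{eq:count}, at most $K^5N$ points of $Y$ lie
outside $\Ball(Z,r)$. The sets $T_j$ are disjoint, so at most $K^5$ of them
contain more than $N$ such points. As $q>K+K^5$, some index is of neither kind,
and for it $|T_j\cap Y|\le|Z|\,N/K+N\le2N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The bounds on cardinality and time follow from the construction and
Lemma~\ref{lem:cells}. By Lemma~\ref{lem:rough}, we may assume that $o\in H_a$
for some anchor $a$, and we consider the sets built for this anchor. Put
$A_1=A\cap\Ball(o,R)$. Every $c\in H_a$ is within distance $32R$ of $o$.
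So,~by~\eqref{eq:R},
\begin{equation}\label{eq:near}
\cost(A\setminus A_1,c)\le33^\alpha u\quad\mbox{and}\quad
\rho(x,c)^\alpha\le33^\alpha u/N\ \mbox{ for }x\in A_1 .
\end{equation}
If $|A|\le4N$, then $\cost(A,a)\le5\cdot33^\alpha u\le Cu$, and (a) holds with
$A'=A$. So, by~\eqref{eq:min}, we may assume that
$\cost(A\setminus\Ball(o,R/2),o)>u$. Let $H'$ be a cell containing $o$. The
following three cases are exhaustive.\smallskip

\emph{Case 1:} $|A_1\cap W|\le2N$. The center $o$ and the set $A_1\setminus W$
were a feasible choice in every execution of Step~1. So, for the index from
Lemma~\ref{lem:free}, we have $|T_j\setminus Y|\ge|A_1|-4N$. Obtain $A'$ from $A$
by exchanging as many points of $A_1$ as possible for different points of
$T_j\setminus Y$. At most $4N$ points of $A_1$ remain, and~\eqref{eq:near} gives
$$\cost(A',c_j)\le b+5\cdot33^\alpha u\le\cost(A,o)+Cu .$$
Thus, (a) holds.\smallskip

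\emph{Case 2:} $|W\cap\Ball(o,\delta R)|>N$. Let $c\in H'$. By
Lemma~\ref{lem:cells}, some $x\in W\cap\Ball(o,\delta R)$ satisfies
$\rho(x,c)\le\rho(x,o)+14r$. Hence, $\rho(c,o)\le2\delta R+14r\le9\delta R$. The
set $A_0=A\setminus\Ball(o,R/2)$ has $\cost(A_0,o)>u$, and
$\rho(x,c)\le(1+18\delta)\rho(x,o)$ for all $x\in A_0$. Thus, (b)
holds.\smallskip

\emph{Case 3:} $|A_1\cap W|>2N$ and $|W\cap\Ball(o,\delta R)|\le N$. The set
$A_0=(A_1\cap W)\setminus\Ball(o,\delta R)$ has more than $N$ points, so
$\cost(A_0,o)\ge N(\delta R)^\alpha\ge\delta^2u$. Let $c\in H'$. By
Lemma~\ref{lem:cells}, all but $2\delta^3N$ points of $A_0$ satisfy
$\rho(x,c)\le(1+14\delta)\rho(x,o)$. Estimating the others by~\eqref{eq:near}, we
get
$$\cost(A_0,c)\le(1+14\delta)^\alpha\cost(A_0,o)+2\cdot33^\alpha\delta^3u
\le(1+C\delta)\,\cost(A_0,o).$$
Thus, (b) holds in this case too.
\end{proof}

\section{Kernels for the Euclidean problem}
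In this section, we use the candidate centers to discard irrelevant input points
and to sample the remaining ones.

\begin{theorem}\label{th:points}
Given $X\subset\mathbb R^d$, $k$, $\varepsilon$, and $B>0$, a randomized
algorithm constructs, in time $\Lambda\,n^{\OO(1/\varepsilon)}d$, a multiset $X'$
of at most $n$ elements, which are copies of at most $\Lambda$ points of $X$.
With probability at least $0.9$, both of the following statements hold.
\begin{itemize}
\item[$(a)$] For every $k$-clustering in $X$ of cost $\gamma\le B$, there is a
$k$-clustering in $X'$ with the same size vector and of cost at most
$\gamma+\varepsilon B$.
\item[$(b)$] From the clusters of any $k$-clustering in $X'$ of cost $\gamma$,
one can compute, in time $n^{\OO(1/\varepsilon)}d$, a $k$-clustering in $X$ with
the same size vector and of cost at most $(1+\varepsilon)\gamma+\varepsilon B$.
\end{itemize}
\end{theorem}

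\begin{proof}
Put $\delta=\varepsilon/100$, and take the sets $L\subseteq F$ from
Theorem~\ref{th:centers} and its proof, with accuracy~$\delta$.\smallskip

\emph{Discarding.} For each $c\in L$, order $X$ by the distance to $c$. Let $U_c$
be the longest prefix of this order with
$\sum_{x\in U_c}\rho(x,L)^\alpha\le2B$, and put $U=\bigcup_{c\in L}U_c$.

Any clustering with centers in $L$ and cost at most $2B$ can be moved into $U$
without changing its centers or size vector and without increasing its cost.
Indeed, as long as an unused point precedes a point of $S_i$ in the order of
$c_i$, exchange them. When this process ends, the shortest prefix containing
$S_i$ consists of used points. The sum of $\rho(x,L)^\alpha$ over it is therefore
at most $2B$, and so $S_i\subseteq U_{c_i}$.\smallskip

\emph{Sampling.} Label each $x\in U$ by a nearest point of $L$ and by the
smallest number $r=2^j(B/n)^{1/\alpha}$, $j=0,1,\dots$, with $r\ge\rho(x,L)$.
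The points with a common label form a \emph{ring} $Q$, whose radius we denote by
$r_Q$. There are $\OO(|L|\log n)$ rings, and
\begin{equation}\label{eq:rings}
\sum_Q|Q|\,r_Q^\alpha\le B+2^\alpha\cdot2B|L|\le9B|L| .
\end{equation}
Put $\xi=\delta^2/|L|$ and $t=\lceil\xi^{-2}(k+1)\ln(20n|F|)\rceil$. For each
ring, write $|Q|=gt+e$ with $0\le e<t$. Keep $e$ of its points. If $g\ge1$,
replace the other $gt$ points by $t$ independent uniform samples from them, each
with multiplicity $g$. This gives a multiset $Q'$ with $|Q'|=|Q|$ and with at
most $2t$ different points. Let $X'$ be the disjoint union of these multisets.
It has the required size, since $\log|F|=\OO(\log n/\varepsilon)$.

Unions of at most $k$ balls centered in $F$ cut out at most $(n|F|+1)^k$
different subsets of $X$, and there are at most $n$ rings. By Hoeffding's
inequality and the union bound, with probability at least $0.9$, every such union
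$G$ and every ring $Q$ satisfy
\begin{equation}\label{eq:sample}
\big|\,|Q\cap G|-|Q'\cap G|\,\big|\le\xi|Q| .
\end{equation}

\emph{Transferring a clustering.} Assume~\eqref{eq:sample}, and consider a
$k$-clustering in $X'$ with centers in $F$ and cost $\gamma$. For each ring, join
a used element $x'\in Q'$ with center $c_i$ to all $x\in Q$ such that
$\rho(x,c_i)\le\rho(x',c_i)$. The neighborhood of a set $J$ of used elements has
the form $Q\cap G$, where $G$ is a union of at most $k$ balls centered in $F$ and
contains $J$. By~\eqref{eq:sample}, it has at least $|J|-\xi|Q|$ points.

By the defect form of Hall's theorem, all but at most $\xi|Q|$ used elements can
be matched with different neighbors. Since $|Q|=|Q'|$, the other used elements
can be sent to different remaining points of $Q$. This increases each of their
distances by at most $2r_Q$. We have
$(l+2r)^\alpha\le(1+\delta)l^\alpha+8r^\alpha/\delta$ for $l,r\ge0$.
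So,~by~\eqref{eq:rings}, we obtain a clustering in $U$ with the same centers and
size vector, of cost at most
$$(1+\delta)\gamma+(8\xi/\delta)\cdot9B|L|=(1+\delta)\gamma+72\delta B .$$
The same argument transfers clusterings from $U$ to $X'$.\smallskip

To prove (a), move the centers into $L$, move the clusters into $U$, and transfer
them to $X'$. The resulting cost is at most
$(1+\delta)(\gamma+\delta B)+72\delta B\le\gamma+\varepsilon B$.

To prove (b), choose for each given cluster its best center in $F$. By
Theorem~\ref{th:means}, the cost is then at most $(1+\delta)\gamma$. Compute, by
minimum-cost flow, the cheapest clustering in $X$ with these centers and sizes.
By the transfer argument, its cost is at most
$(1+\delta)^2\gamma+72\delta B\le(1+\varepsilon)\gamma+\varepsilon B$.
\end{proof}

\begin{theorem}\label{th:kernel}
For every fixed $\varepsilon\in(0,1/2]$, Geometric $k$-Median and $k$-Means with
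outliers on rational inputs have a randomized $(1+\varepsilon)$-approximate
kernel of size $(k/\varepsilon)^{\OO(\varepsilon^{-7})}$. The reduced instance
belongs to the same problem, with the multiplicities of points written in binary.
With probability at least $0.8$, the conversion is correct for all its solutions
simultaneously.
\end{theorem}

\begin{proof}
If $\log n\ge k^2$, the scheme of Corollary~\ref{cor:scheme} runs in polynomial
time. In this case, we output a trivial instance, and the conversion returns the
solution found by the scheme. So assume that $\log n<k^2$.

By \cite{KLS}, $k$-Median and $k$-Means with outliers in a finite metric have
polynomial-time constant-factor approximations which use at most $k$ centers and
serve $m$ points. By Theorem~\ref{th:means} with $s=1$, restricting the centers
to $X$ loses a factor of at most $2^\alpha$. We thus get a solution of some cost
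$B$, where $\OPT\le B=\OO(\OPT)$ with probability at least $0.9$; by Markov's
inequality, a guarantee in expectation is enough for this. If $B=0$, the problem
is solved. Otherwise, apply Theorem~\ref{th:points} with an accuracy $\delta$
which is a sufficiently small constant multiple of $\varepsilon$. The multiset
$X'$ has $\nu\le(k/\varepsilon)^{\OO(\varepsilon^{-7})}$ different points. Their
multiplicities and the number $m$ have $\OO(k^2)$ bits.

It remains to shorten the coordinates. Join two points of $X'$ if their distance
is at most $D=4B^{1/\alpha}$. Map each connected component isometrically into
$\mathbb R^\nu$, with one of its points at the origin. Append a coordinate which
equals $jD$ on the $j$-th component. A cluster inside one component has the same
optimal cost before and after this mapping. A cluster meeting two components
costs at least $2(D/2)^\alpha\ge4B$ both before and after it.

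Round the images to a grid so that each moves by at most
$\delta(B/n)^{1/\alpha}$, and let $X''$ be the result. It can be computed in
polynomial time by Gram--Schmidt orthogonalization. In grid units, each
coordinate is an integer with $\OO(\log(\nu n/\delta))$ bits. We output the
instance $(X'',k,m)$, whose costs we continue to measure in the old units. By
Minkowski's inequality, the rounding changes the $\alpha$-th root of the cost of
any clustering by at most $\delta B^{1/\alpha}$.

By Theorem~\ref{th:points}(a), the optimum for $X'$ is at most
$\OPT+\delta B<4B$. So the optimum for $X''$ is at most $(1+\OO(\delta))\OPT$,
and a $\beta$-approximate solution for $X''$ has cost
$\gamma\le(1+\OO(\delta))\beta\,\OPT$. If $\gamma\ge B$, the solution of cost $B$
is good enough. Otherwise, the same clusters cost at most $\gamma+3\delta B<4B$
before the rounding, and hence also in $X'$ with suitable centers. Then
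Theorem~\ref{th:points}(b) gives a solution for $X$ of cost at most
$$(1+\delta)(\gamma+3\delta B)+\delta B\le(1+\varepsilon)\beta\,\OPT .$$
The conversion computes both solutions and returns the better one.
\end{proof}

\section{The case of non-Euclidean distances}
Now let $\rho$ be a metric given by a table on $X\cup F$, where $F$ is a finite
set to which all centers must belong.

\begin{theorem}\label{th:metrics}
Suppose that $X\cup F$ lies in $\ell_p$ with $1\le p\le2$, or in a metric of
doubling dimension at most $h$, or in the shortest-path metric of a
$K_h$-minor-free graph with positive rational edge lengths. Then
Theorems~\ref{th:centers} and~\ref{th:points} hold with
$\Lambda=(k\log(n|F|))^g$, where $g$ depends only on $\varepsilon$ and $h$, and
with $(n|F|)^{\OO(1)}$ in place of $n^{\OO(1/\varepsilon)}d$. The scheme of
Corollary~\ref{cor:scheme} runs in time $f(k,\varepsilon,h)(n|F|)^{\OO(1)}$ for a
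computable function $f$.
\end{theorem}

\begin{proof}
Since $F$ is given, Theorem~\ref{th:means} is not needed. The rest of the proofs
uses only the triangle inequality and Property~\ref{pr:traces}. So it suffices to
establish this property with an exponent depending only on $\eta$ and $h$.

For $\ell_p$, the metric $\rho^{p/2}$ embeds isometrically into Hilbert space
\cite{Schoenberg}. If $l,l'\in[0,2r]$ and $|l-l'|>\eta r$, then
$|l^{p/2}-l'^{\,p/2}|>\eta r^{p/2}/4$ by the mean value theorem. Hence, the
exponent $\Delta(\eta/4)$ works.

In the doubling case, the points of $E$ are at pairwise distances greater than
$\eta r$. So $|E|\le(4/\eta)^h$, and the exponent $h\log(4/\eta)$ works.

In a $K_h$-minor-free graph, the family of balls has VC-dimension less than $h$
\cite{CEV,BT}. This extends to rational lengths by subdividing the edges, as we
may assume that $h\ge4$. By the Sauer--Shelah lemma, balls cut out at most
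$(t+1)^h$ subsets of $P$. A point $c\in E$ is determined by the sets
$P\cap\Ball(c,j\eta r)$, $j=1,\dots,\lceil2/\eta\rceil$. Hence, the exponent
$h\lceil2/\eta\rceil$ works.
\end{proof}

\section{The case of arbitrary unit costs}
Theorem~\ref{th:means} applies to General Problem because it leaves the clusters
unchanged. We show that Corollary~\ref{cor:scheme} has no such extension unless
FPT$=$W[1]. The reduction uses exponentially large numbers of polynomial bit
length.

\begin{theorem}\label{th:hard}
For every constant $\beta\ge1$, finding a $\beta$-approximate solution of General
Problem is W$[1]$-hard with respect to $k$, even if $d=1$ and all the powers
$\alpha_{ij}$ equal $1$.
\end{theorem}

\begin{proof}
We reduce from Multicolored Independent Set, which is W[1]-hard \cite{Cygan}. The
vertices $1,\dots,\nu$ of a graph are divided into consecutive nonempty intervals
$V_1,\dots,V_k$. One has to select pairwise non-adjacent vertices $v_i\in V_i$.
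Let $e(a,b)$ be the indicator of adjacency, and put $e(a,\nu+1)=0$.

For $a\in V_i$ and $b\in V_j$ with $i<j$, create
$w_{ab}=1+e(a,b)-e(a,b+1)\ge0$ \emph{requests of type $(a,b)$}. A selection
\emph{covers} such a request if $v_i=a$ or $v_j\le b$. For fixed $i<j$, the
number of covered requests is
$$\sum_{a\in V_i}\ \sum_{b\in V_j,\ b\ge v_j}w_{ab}
+\sum_{b\in V_j,\ b<v_j}w_{v_ib}.$$
The second sum telescopes to $v_j-\min V_j+e(v_i,\min V_j)-e(v_i,v_j)$. So the
total number of covered requests is $\sum_i\phi(v_i)-\sum_{i<j}e(v_i,v_j)$, where
$\phi$ is an explicit nonnegative integer function with polynomially bounded
values. Let $J$ be the least integer greater than all values of $\phi$ and than
the number of requests created so far. For each vertex $a$, add $J-\phi(a)$
\emph{requests of type $(a)$}, which are covered if $a$ is selected. Now a
selection covers exactly $kJ-\sum_{i<j}e(v_i,v_j)$ requests.

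Represent each request by $k+1$ points, and number all the points by
$t=1,\dots,n$. Put $m=(k+1)kJ$; if $m>n$, no independent selection exists. We may
assume that $\beta$ is an integer, and we put $M=4\beta n^2$. If the $t$-th point
represents a request of type $(a)$ or $(a,b)$, place it at $M^a+t$. Its unit cost
is $1$ for the center $i$ with $a\in V_i$. In the case of type $(a,b)$, its unit
cost is $M^{-b}$ for the center $j$ with $b\in V_j$. For all other centers, its
unit cost is $M$.

Given an independent selection, put $c_i=M^{v_i}$. Each of the $m$ points of the
covered requests can be served at a price of at most $n$. So the optimum is at
most $n^2$.

Conversely, consider a solution of cost at most $\beta n^2=M/4$. A point served
at unit cost $M$ is within distance $1/4$ of its center. The points are different
integers, so at most $k$ of them are served in this way. The other served points
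represent at least $kJ$ requests, which we call \emph{satisfied}.

Say that the center $i$ selects $a\in V_i$ if $|c_i-M^a|\le M/2$. A center
selects at most one vertex, and it must select $a$ to serve a point $M^a+t$ at
unit cost $1$. If some center selected no vertex, at most $(k-1)J$ requests of
the types $(a)$ would be satisfied, and so fewer than $kJ$ requests in total.
Hence, the centers define a selection $v_1,\dots,v_k$. If the center $j$ serves a
point of type $(a,b)$ at unit cost $M^{-b}$, then
$$c_j\le M^a+n+M^{b+1}/4<M^{b+1}-M/2,$$
which implies that $v_j\le b$. Thus, all the satisfied requests are covered.
There are at least $kJ$ of them, so the selection is independent.

Therefore, a $\beta$-approximate solution has cost at most $\beta n^2$ if and
only if an independent selection exists. The reduction takes polynomial time and
preserves $k$.
\end{proof}

\end{document}
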